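\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}[theorem]{Hypothesis}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\def\R{\mathbb R}\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\U{\mathbb U}
\def\A{\mathcal A}\def\G{\mathcal G}\def\L{\mathcal L}\def\N{\mathcal N}
\def\K{\mathcal K}\def\J{\mathcal J}\def\Z{\mathsf Z}\def\1{\mathbf 1}
\def\Re{\operatorname{Re}}\def\Im{\operatorname{Im}}

\title{Exact relaxation of stochastic control problems with marginal law constraints: a sharp condition on the noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

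\begin{document}
\maketitle

\begin{abstract}
We determine when noise can replace convexity in stochastic control problems with constraints on the marginal laws. Relaxation is called exact if every relaxed control can be replaced by an ordinary one without changing the joint law of time, state and control. For a drift controlled equation driven by an arbitrary L\'evy process with exponent $\psi$, we prove that relaxation is exact for all bounded Borel drifts if and only if $\liminf_{|\xi|\to\infty}\Re\psi(\xi)/|\xi|>0$. The Cauchy process is thus critical, and unbounded variation is not enough. This follows from a necessary and sufficient \textit{Sector Condition} for systems in which drift, volatility and jump intensities are all controlled. Under that condition, non-convex problems with marginal constraints have no relaxation gap. For continuous data and a compact control set they also have optimal controls when feasible, and their entropy penalized values converge to the true value. An example with a prescribed terminal law shows that every optimal control may need memory.
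\end{abstract}

\noindent{\bf 2020 AMS-classification}: 93E20; 49J45; 60G51; 60J76; 35Q84.

\section{Introduction}

Constraints on the time marginals of a controlled process appear in stochastic optimal transport \cite{MT,TT}. They also appear in demand-side management \cite{BOR}, where a population of ON/OFF devices has to recover a given distribution at the end of the horizon. Such problems are usually studied through relaxed, that is measure-valued, controls. One then returns to ordinary, or \textit{strict}, controls by assuming the Filippov--Roxin convexity condition. Without convexity, the chattering lemma only approximates the marginals, so it does not preserve an equality constraint.

We consider the problem of Bourdais, Oudjane and Russo \cite{BOR},
\begin{equation}\label{eq:pb}
J^*:=\inf\left\{\E^\P\left[\int_0^Tf(t,X_t,\nu_t)dt+g(X_T)\right]:\ (\P,\nu)\text{ strict control},\ \P_0=\eta_0,\ \P\in\K\right\},
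\end{equation}
where $\K$ constrains the marginals $\P_t$, for instance $\K=\{\P:\P_T=\eta_T\}$. Its entropy penalized version is
\begin{equation}\label{eq:pen}
\J^*_\epsilon:=\inf\left\{\E^\Q\left[\int_0^Tf(t,X_t,\nu_t)dt+g(X_T)\right]+\frac1\epsilon H(\Q|\P)\right\},
\end{equation}
where the infimum runs over strict controls $(\P,\nu)$ with $\P_0=\eta_0$ and over $\Q\in\K$. It is shown in \cite{BOR} that near minimizers of \eqref{eq:pen} are nearly admissible and cost at most $J^*+o(1)$. They could a priori cost much less than $J^*$, and \eqref{eq:pb} could be infeasible while its relaxation is feasible. Both questions come down to whether relaxation is \textit{exact}: can every relaxed control be replaced by a strict one with the same law of $(t,X_t,\nu_t)$?

We show that the answer is decided by the noise. For
\begin{equation}\label{eq:sde}
dX_t=b(t,X_t,\nu_t)dt+dZ_t,
\end{equation}
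where $Z$ is any L\'evy process in $\R^d$ with exponent $\psi$, relaxation is exact for all bounded Borel drifts $b$ if and only if
\begin{equation}\label{eq:threshold}
\liminf_{|\xi|\to\infty}\frac{\Re\psi(\xi)}{|\xi|}>0.
\end{equation}
For isotropic $\alpha$-stable noise this means $\alpha\ge1$. The critical value is included, whatever the size of the drift. Our main result, Theorem \ref{th:main}, gives the corresponding equivalence when the volatility and the jump intensities are also controlled. Its positive part covers the dynamics of \cite{BOR}, and Theorem \ref{th:control} draws the consequences for \eqref{eq:pb} and \eqref{eq:pen}.

Let us describe the method. Girsanov's theorem is unavailable, since different controls may produce mutually singular laws. We work on the forward equation instead. On short time intervals we split a solution into two solutions which have almost the same density but favor different controls. The splitting is explicit for a Markov chain approximation. It is controlled by an $L^2$ estimate and a weak $L^1$ estimate which need no scaling property of the noise. The controller chooses one of the two halves with a coin read from the past of the trajectory. This reduces the randomness of the control without changing the marginals, and Baire's theorem concludes. When the condition fails, plane waves exhibit a large closed set on which a relaxed control can act but a strict control cannot.

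We now turn to earlier work. Strict optimal controls are obtained under convexity in \cite{EKNJ,HL}, in \cite[Theorem 2.3]{Lacker} for McKean--Vlasov dynamics, and recently in \cite{LW} with jumps. For nondegenerate drift control without constraints, convexity can be avoided by minimizing the Hamiltonian \cite{Davis}. Finitely many criteria can be purified by Lyapunov's theorem \cite{DWW,FP}, but a prescribed law amounts to infinitely many. Mikami \cite[Section 3]{Mikami} treats non-convex transport costs in dimension one, with a diffusion coefficient that is left free. Non-convex costs are approached in \cite{BOR} through a mixed variational inequality, whose solvability in fact forces convexity; see Remark \ref{rmk:MVI}. Mimicking theorems \cite{Gyongy,BS} and the superposition principle \cite{RXZ} produce a process with averaged coefficients, and exact relaxation is a converse to them. The closest converses in the literature are \cite{JZ,LSZ}, which invert the Markovian projection for particular Brownian volatility models. None of these works gives a necessary and sufficient condition on the noise.

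Several tools are borrowed. The Baire method comes from differential inclusions \cite{Cellina,DP}. Lemma \ref{lem:weak} uses the filling scheme of \cite{CO}; the idea of proving a weak type bound by an obstacle problem is taken from \cite{OSS}. Absolute continuity is deduced from a weak type bound in the spirit of \cite{DPR}, and Lemma \ref{lem:entropy} is an entropy doubling argument in the spirit of \cite{Tao}.

Section \ref{sec:not} fixes the notations. Section \ref{sec:main} states the results and proves necessity. Sufficiency occupies Sections \ref{sec:split} and \ref{sec:baire}. Section \ref{sec:ex} contains examples, and the Appendices contain the estimates on random walks and L\'evy processes.

\section{Notations, definitions and known results}\label{sec:not}

\begin{itemize}
\item $\U$ is a Polish space, $T>0$ and $\Z:=[0,T]\times\R^d\times\U$.
\item $\Omega:=D([0,T],\R^d)$ carries the Skorokhod topology. $X$ is the canonical process, $X^t:=X_{\cdot\wedge t}$, and the filtration is $(\sigma(X^t))_t$. The law of $X_t$ under $\P$ is $\P_t$.
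\item $C_b^\infty$ is the space of functions which are bounded together with all their derivatives. We fix a smooth $\zeta$ with $\1_{\{|x|\le1\}}\le\zeta\le\1_{\{|x|\le2\}}$ and set $\zeta_R:=\zeta(\cdot/R)$.
\item A \textit{L\'evy generator} $\G$ is the generator of a L\'evy process. Its \textit{exponent} $\psi$ is given by $\G e^{i\xi\cdot x}=-\psi(\xi)e^{i\xi\cdot x}$.
\item A finite measure $D$ on $\R^d$ is identified with the operator $D\phi(x)=\int\phi(x+y)D(dy)$. Its adjoint is $D^*$, and $\widehat D(\xi):=\int e^{i\xi\cdot y}D(dy)$.
\item Norms and convergence in measure refer to Lebesgue measure. We set $\|f\|_{1,\infty}:=\sup_{\lambda>0}\lambda|\{|f|>\lambda\}|$. This quasi-norm is at most $\|f\|_1$ and is lower semicontinuous for a.e.\ convergence.
\end{itemize}

\begin{definition}(Controlled generator).
A controlled generator is a family $(\L_z)_{z\in\Z}$ of L\'evy generators whose characteristics are Borel in $z$, whose drifts and covariances are bounded, and whose L\'evy measures are dominated by a single L\'evy measure. For $z=(t,x,u)$ we set
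$$\A\phi(z):=\partial_t\phi(t,x)+(\L_z\phi(t,\cdot))(x).$$
\end{definition}
The function $\A\phi$ is bounded for $\phi\in C_b^\infty$, and $\|\A\zeta_R\|_\infty\to0$ as $R\to\infty$.

\begin{definition}(Controls).
A relaxed control is a pair $(\P,\Lambda)$, where $\P$ is a probability on $\Omega$ and $\Lambda_t$ is a probability on $\U$ depending in a Borel way on $(t,X^t)$, such that
$$\phi(t,X_t)-\int_0^t\int_\U\A\phi(r,X_r,u)\Lambda_r(du)dr$$
is a $\P$-martingale for all $\phi\in C_b^\infty$. It is strict, and written $(\P,\nu)$, if $\Lambda_t=\delta_{\nu_t}$. A strict control is Markovian if $\nu_t$ is a Borel function of $(t,X_t)$.
\end{definition}

\begin{definition}(Flow).
A flow on $[s,s']$ with initial law $\eta$ is a finite non-negative measure $\mu$ on $[s,s']\times\R^d\times\U$ such that
\begin{equation}\label{eq:flow}
\int\phi(s,\cdot)d\eta+\int\A\phi\,d\mu=0\qquad\text{for all }\phi\in C_b^\infty\text{ with }\phi(s',\cdot)=0.
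\end{equation}
\end{definition}
A flow disintegrates as $\mu=dt\,m_t(dx)\,\pi(t,x,du)$, where $(m_t)$ is a weakly continuous family of probabilities, $m_s=\eta$, and
\begin{equation}\label{eq:marg}
\int\phi\,dm_t=\int\phi\,d\eta+\int\1_{[s,t]}\A\phi\,d\mu,\qquad\phi\in C_b^\infty(\R^d).
\end{equation}
We write $m$ for $dt\,m_t(dx)$, and also for its density when there is one. We set $\pi(\varphi)(t,x):=\int\varphi(t,x,u)\pi(t,x,du)$. A relaxed control has the flow $dt\,\E^\P[\delta_{X_t}\otimes\Lambda_t]$, and then $m_t=\P_t$ for every $t$. Conditioning on information available at time $s$ gives, almost surely, a flow on $[s,T]$.

\begin{prop}\label{prop:sup}(Superposition).
Every flow is the flow of a relaxed control, on the same time interval, with $\Lambda_t=\pi(t,X_t,\cdot)$.
\end{prop}
\begin{proof}
We use the following case of \cite[Theorem 1.5]{RXZ}. Consider a L\'evy type operator with Borel characteristics, whose drift, covariance and second moment of the jump kernel are bounded. Then every weakly continuous probability solution of its forward equation is the family of marginals of a c\`adl\`ag solution of its martingale problem.

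Apply this to the images of $(m_t)$ and of $\int\L_z\pi(t,x,du)$ under $x\mapsto x/\sqrt{1+|x|^2}$, the operator being extended by zero outside the open unit ball. By optional stopping for $\zeta_R$, the process obtained leaves the image of $\{|x|\le2R\}$ with probability at most $\eta(|x|>R)+T\|\A\zeta_R\|_\infty$. This tends to $0$, so the process can be mapped back to $\R^d$.
\end{proof}

\begin{definition}(Exact relaxation).
Relaxation is exact for $(\L_z)$ if every flow on $[0,T]$ is the flow of a strict control.
\end{definition}

\section{From the relaxed problem to the original problem}\label{sec:main}

\subsection{Description of the controlled dynamics}

We fix L\'evy generators $\G_1,\dots,\G_\ell$ with exponents $\psi_1,\dots,\psi_\ell$ and set $\Psi:=\sum_j\Re\psi_j$. We consider
\begin{equation}\label{eq:gen}
\L_z=\sum_{j=1}^\ell\gamma_j(z)\G_j+\N_z,\qquad
\N_z\phi(x):=\int\left(\phi(x+q)-\phi(x)-\1_{\{|q|\le1\}}q\cdot\nabla\phi(x)\right)L(z,dq).
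\end{equation}

\begin{hyp}\label{hyp:coef}(Coefficients).
\begin{enumerate}
\item For some $c_0>0$, $\gamma$ is a Borel map from $\Z$ to $\Delta:=\{\gamma\in[c_0,1]^\ell:\sum_j\gamma_j=1\}$.
\item Either $L=0$, or $\G_1$ generates a Brownian motion with drift and invertible covariance and $L$ is a Borel kernel with $L(z,\cdot)\le L_*$ for some L\'evy measure $L_*$.
\end{enumerate}
\end{hyp}

\begin{hyp}\label{hyp:act}(Activity).
There are $\alpha,c>0$ such that $\Psi(\xi)\ge c|\xi|^\alpha$ for large $|\xi|$.
\end{hyp}

\begin{condition}\label{cond}(Sector Condition).
There is $C$ such that $|\psi_i-\psi_j|\le C(1+\Psi)$ on $\R^d$ for all $i,j$.
\end{condition}

\subsection{Main results}

\begin{theorem}\label{th:main}
Assume Hypothesis \ref{hyp:act}. The following statements are equivalent.
\begin{enumerate}
\item The Sector Condition \ref{cond} holds.
\item Relaxation is exact for every $\U$ and every generator \eqref{eq:gen} satisfying Hypothesis \ref{hyp:coef}.
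\end{enumerate}
In that case, for every relaxed control $(\P,\Lambda)$ there are strict controls $(\P^n,\nu^n)$, all with the same flow as $(\P,\Lambda)$, such that $\P^n\to\P$ weakly.
\end{theorem}

\begin{coro}\label{cor:levy}
Let $Z$ be any L\'evy process in $\R^d$. Relaxation is exact for \eqref{eq:sde}, for every $\U$ and every bounded Borel $b$, if and only if \eqref{eq:threshold} holds.
\end{coro}

Let now $\K=\{\Q:(\Q_t)_{t\in[0,T]}\in\mathcal C\}$ for some set $\mathcal C$, and let $f,g\ge0$ be Borel. The \textit{relaxed problem} consists in minimizing $\int f\,d\mu+\int g\,dm_T$ over the flows with initial law $\eta_0$ and $(m_t)\in\mathcal C$. As usual $\inf\emptyset=+\infty$.

\begin{theorem}\label{th:control}
Assume Hypotheses \ref{hyp:coef}, \ref{hyp:act} and the Sector Condition \ref{cond}.
\begin{enumerate}
\item Problem \eqref{eq:pb} and the relaxed problem have the same value. One has a minimizer if and only if the other has.
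\item Suppose that $\U$ is compact, that $f$, $g$ and $\A\phi$ for $\phi\in C_b^\infty$ are bounded and continuous, and that $\mathcal C$ is sequentially closed under weak convergence at each time. Then \eqref{eq:pb} has a minimizer whenever it is feasible, and $\J^*_\epsilon\uparrow J^*\in[0,+\infty]$ as $\epsilon\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{remark}
No convexity is assumed on $\U$, $f$, $\mathcal C$ or the coefficients. The strict controls obtained are functions of the past of $X$, without external randomization, even if $\eta_0$ is a Dirac mass. As in \cite{BOR}, the formulation is the weak one. We claim neither strong existence nor uniqueness for the closed-loop equation.
\end{remark}

\subsection{Necessity of the Sector Condition}

The next result does not use Hypothesis \ref{hyp:act}.

\begin{prop}\label{prop:nec}
Suppose that $|\psi_1-\psi_2|/(1+\Psi)$ is unbounded. Let
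$$\U=\{-1,0,1\},\qquad\G_0:=\frac1\ell\sum_j\G_j,\qquad\L_z:=\G_0+\frac u{2\ell}(\G_1-\G_2).$$
Let $(m_t)$ be the marginals of the L\'evy process with generator $\G_0$ and an arbitrary initial law. There is a closed set $E\subset[0,T]\times\R^d$ with $m(E)\ge T/2$ and the following property: every strict control such that $\nu_t=0$ a.e.\ on $\{(t,X_t)\notin E\}$ satisfies $\nu=0$ a.e.

Consequently the flow $m\,\pi$, where $\pi=\frac12(\delta_{-1}+\delta_1)$ on $E$ and $\pi=\delta_0$ elsewhere, is not the flow of a strict control.
\end{prop}
\begin{proof}
Set $\beta:=-\Im(\psi_1-\psi_2)/(2\ell)$. Since $|\Re(\psi_1-\psi_2)|\le\Psi$, the ratio $|\beta|/(1+\Psi)$ is unbounded.

Let $S$ be smooth and $2\pi$-periodic. There is $C_S$ such that
$$|S(a+y)-S(a)-S'(a)\sin y|\le C_S(1-\cos y),\qquad a,y\in\R.$$
A L\'evy generator $\G$, with exponent $\psi$, is non-negative at a global minimum of the function to which it is applied. Hence
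$$\left|\G[S(\xi\cdot x+a)]+\Im\psi(\xi)\,S'(\xi\cdot x+a)\right|\le C_S\Re\psi(\xi).$$
Let $\psi_0$ be the exponent of $\G_0$ and let $\vartheta(t,x):=\xi\cdot x+t\Im\psi_0(\xi)+a$. Then $\phi:=S(\vartheta)/\beta(\xi)$ satisfies
\begin{equation}\label{eq:wave}
|\A\phi(t,x,u)-uS'(\vartheta(t,x))|\le C_S\Psi(\xi)/|\beta(\xi)|.
\end{equation}

For $n\ge1$, choose $S_n$ such that $S_n'=1$ outside an open periodic set $O_n$ of density $2^{-n-1}$. Then choose $\xi_n$ such that both $\|\phi_n\|_\infty$ and the right-hand side of \eqref{eq:wave} are at most $1/n$. Finally, by averaging over $a$, choose $a_n$ such that $m(\vartheta_n\in O_n)\le2^{-n-1}T$. The set $E:=\bigcap_n\{\vartheta_n\notin O_n\}$ is closed and $m(E)\ge T/2$.

For a control as in the statement, $|\A\phi_n(t,X_t,\nu_t)-\nu_t|\le1/n$ a.e. Thus $\int_0^\cdot\nu_rdr$ is a uniform limit of martingales. It is therefore a continuous martingale of finite variation, and it vanishes.
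\end{proof}

\begin{remark}
The proof applies to controls on any filtered space, so external randomization does not help. Item 1 of Theorem \ref{th:control} fails for $f=|u|\1_{E^c}+(1-|u|)\1_E$, $g=0$ and the terminal constraint $\P_T=m_T$: the relaxed value is $0$, and no strict control has zero cost.
\end{remark}

\section{Splitting of a flow}\label{sec:split}

In this section and the next, Hypotheses \ref{hyp:coef}, \ref{hyp:act} and the Sector Condition \ref{cond} are in force. Our aim here is the following result.

\begin{prop}\label{prop:split}(Splitting).
There is $\kappa\in(0,1]$, depending only on the $\G_j$ and on $c_0$, with the following property. Let $\mu$ be a flow on $[s,s']$, and let $k:\Z\to[-\kappa,\kappa]$ be Borel with $\pi(k)=0$. For $h=2^{-a}(s'-s)$, $a\in\mathbb N$, cut $[s,s']$ into blocks of length $h$. Then there are Borel functions $k_h:\Z\to[-1,1]$ such that:
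\begin{enumerate}
\item $k_h\to k$ in $L^1(\mu)$ as $h\to0$;
\item on each block $[r,r+h]$, both $(1+k_h)\mu$ and $(1-k_h)\mu$ are flows with initial law $m_r$.
\end{enumerate}
\end{prop}

The proof requires an approximation scheme and the absolute continuity of flows.

\subsection{Approximation by Markov chains}

Let $\mu$ be a flow on $[s,s']$. Let $\tau\le1$ be of the form $2^{-i}(s'-s)$, and set $t_n:=s+n\tau$ and $I_n:=[t_n,t_{n+1})$. A sequence $(f_n)$ of functions on $\R^d$ is identified with the function equal to $f_n$ on $I_n\times\R^d$. We define
$$P_j:=e^{\tau\G_j},\qquad K_z:=\sum_j\gamma_j(z)P_j+\tau\N_zG.$$
The last term is present only if $L\ne0$. In that case $G$ is the centered Gaussian law with covariance $c_1\tau I$, where $4c_1I$ is below the covariance of $\G_1$. Writing $G(y)$ and $P_1(y)$ for the densities, we have
\begin{equation}\label{eq:gauss}
\tau^{l/2}|\nabla^lG(y-q)|\le CP_1(y),\qquad l\le2,\ |q|\le\sqrt\tau.
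\end{equation}
Use Taylor's formula for $|q|\le\sqrt\tau$, and drop the positive term $G(y-q)$ for $|q|>\sqrt\tau$. This shows that the density of $\tau\N_zG$ is at least
$$-CP_1(y)\int(\sqrt\tau\wedge|q|)(1\wedge|q|)L_*(dq).$$
The integral tends to $0$ with $\tau$. Hence all $K_z$ are probability measures for small $\tau$, which we assume from now on. Moreover
\begin{equation}\label{eq:consist}
\|K_z\phi-\phi-\tau\L_z\phi\|_\infty\le C\tau^2\|\phi\|_{C^4},\qquad z\in\Z.
\end{equation}

Let $\rho$ be a centered isotropic Gaussian density. Writing $z=(t,y,u)$, we define densities $\tilde m_n$ and probability kernels $\varpi_n$ by
$$\tilde m_n(x)\varpi_n(x,dz):=\tau^{-1}\rho(x-y)\1_{I_n}(t)\mu(dz).$$
Thus $\tilde m_n$ is the average of $\rho*m_t$ over $I_n$. For a function $F(x,z)$ we set $\langle F\rangle_n(x):=\int F(x,z)\varpi_n(x,dz)$, and we define the function $\mathsf K_nF$ by
$$\int\phi\,\mathsf K_nF\,dx=\int\langle F\,K_z\phi\rangle_n\,dx.$$
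The map $\mathsf K_n$ is positive. On functions of $x$ alone it preserves the integral and contracts $L^1$. The densities of the approximating chain are
$$\hat m_0:=\rho*m_s,\qquad\hat m_{n+1}:=\mathsf K_n\hat m_n.$$

\begin{lemma}\label{lem:chain}
For fixed $\rho$, both $\hat m$ and $\tilde m$ converge to $\rho*m$ in $L^1([s,s']\times\R^d)$ as $\tau\to0$.
\end{lemma}
\begin{proof}
By \eqref{eq:marg}, $v:=\partial_t(\rho*m)$ belongs to $L^\infty([s,s'];L^1)$. So $\|\tilde m_n-\rho*m_t\|_1=O(\tau)$ for $t\in I_n$. Applying \eqref{eq:consist} to $\rho*\phi$ with $|\phi|\le1$ gives
$$\mathsf K_n\tilde m_n-\tilde m_n=\int_{I_n}v(t)dt+O(\tau^2)\quad\text{in }L^1.$$
On the other hand, $\tilde m_{n+1}-\tilde m_n=\tau^{-1}\int_0^\tau\int_{I_n}v(t+r)\,dt\,dr$. By continuity of translations in $L^1$, we get $\sum_n\|\tilde m_{n+1}-\mathsf K_n\tilde m_n\|_1\to0$. Since the $\mathsf K_n$ are contractions, $\max_n\|\hat m_n-\tilde m_n\|_1\to0$.
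\end{proof}

We now compare the chain with a random walk. Fix $\gamma^0\in\Delta$ and set $P:=\sum_j\gamma_j^0P_j$. Consider a block of $M$ steps, of length $h=M\tau\le1$, and count time from its beginning. For a function $e$ on the block we set
\begin{equation}\label{eq:R}
Re(t):=\sum_{1\le n\le t/\tau}(P^*)^{n-1}e(t-n\tau),\qquad B_j:=(P_j-P)^*R.
\end{equation}
On sequences, $f=Re$ is the solution of $f_{n+1}=P^*f_n+e_n$ with $f_0=0$.

\begin{lemma}\label{lem:est}
The following estimates hold uniformly in $\gamma^0$, $\tau$, $M$, $\rho$ and $\mu$.
\begin{enumerate}
\item $\|B_je\|_2\le C_0\|e\|_2$ and $\|B_je\|_{1,\infty}\le C_0\|e\|_1$, where $C_0\ge1$ depends only on the $\G_j$ and $c_0$.
\item For $\chi\in C_c^\infty(\R^d)$,
$$\|\chi B_je-B_j(\chi e)\|_2\le C\sqrt h\,\|e\|_2\int(1+|\eta|^2)|\widehat\chi(\eta)|d\eta.$$
\item Suppose that $|F_n(x,z)|\le\hat m_n(x)$ and that $f_n:=\langle F_n\rangle_n$ satisfies $f_{n+1}=\mathsf K_nF_n$ in the block. Then
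$$f=((P^*)^nf_0)_n+\sum_jB_j\langle F(\gamma_j-\gamma_j^0)\rangle+\mathsf r,\qquad\|\mathsf r\|_{1,\infty}\le h\,\omega(h),$$
where $\omega(h)\to0$ as $h\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Set $\sigma:=1/M+1-|\widehat P|$. We have $\tau\le1/M$ and
\begin{equation}\label{eq:gap}
1-|\widehat P|\ge c_0\sum_j(1-|\widehat P_j|)\ge\frac{c_0}2(1\wedge\tau\Psi).
\end{equation}

1. By the Sector Condition, $|\widehat P_j-\widehat P|\le2\wedge C\tau(1+\Psi)\le C\sigma$. Also $|P_j-P|\le P/c_0$ as measures. Lemma \ref{lem:weak} gives both estimates.

2. The Cauchy--Schwarz inequality for a covariance gives
$$|\widehat P_j(\xi+\eta)-\widehat P_j(\xi)\widehat P_j(\eta)|^2\le(1-|\widehat P_j(\xi)|^2)(1-|\widehat P_j(\eta)|^2).$$
Since $|1-\widehat P_j(\eta)|\le C\tau(1+|\eta|^2)$ and $\tau=h/M$, we deduce from \eqref{eq:gap} that
$$|\widehat P_j(\xi+\eta)-\widehat P_j(\xi)|\le C(1+|\eta|^2)\sqrt h\,\sigma(\xi).$$
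By Lemma \ref{lem:weak}, the $L^2$ norm of $[e^{i\eta\cdot x},P_j^*]R$ is at most $C(1+|\eta|^2)\sqrt h$, where the brackets denote a commutator. Fourier inversion then bounds $[\chi,P_j^*]R$ for every $j$. We conclude by item 1 and the identity
$$[\chi,B_j]=[\chi,(P_j-P)^*]R+B_j[\chi,P^*]R.$$

3. We have $K_z=P+\sum_j(\gamma_j(z)-\gamma_j^0)(P_j-P)+\tau\N_zG$. This gives the formula with $\mathsf r=0$ if $L=0$. Otherwise let $\delta\in(0,1)$ and apply Taylor's formula, with integral remainder, to the jumps $|q|\le\delta$. We obtain
$$\int\langle F_n\,\N_z\phi\rangle_ndx=\sum_{|\beta|\le2}\int V_{\beta,n}\,\partial^\beta\phi\,dx,$$
where $\|V_{\beta,n}\|_1\le\int_{\{|q|\le\delta\}}|q|^2L_*(dq)$ if $|\beta|=2$, and $\|V_{\beta,n}\|_1\le C_\delta$ otherwise. Hence
$$\mathsf r=\sum_\beta h^{1-|\beta|/2}D_\beta^*RV_\beta,\qquad D_\beta:=\tau h^{|\beta|/2-1}\partial^\beta G.$$
By \eqref{eq:gauss}, $|D_\beta|\le CP$. Here $\Psi\ge c|\xi|^2$, so
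$$|\widehat D_\beta|\le C\tau(h^{-1}+|\xi|^2)e^{-c_1\tau|\xi|^2/2}\le C\sigma.$$
Lemma \ref{lem:weak} yields $\|\mathsf r\|_{1,\infty}\le Ch\big(\int_{\{|q|\le\delta\}}|q|^2L_*(dq)+C_\delta\sqrt h\big)$. It remains to take the infimum over $\delta$.
\end{proof}

\subsection{Absolute continuity of flows}

\begin{lemma}\label{lem:ac}
For every flow, the measure $dt\,m_t(dx)$ is absolutely continuous.
\end{lemma}
\begin{proof}
Suppose that a Lebesgue null Borel set $A$ has $m(A)>0$, and let $\delta>0$. Shrinking $A$, we find $\gamma^0\in\Delta$ such that $|\pi(\gamma_j)-\gamma_j^0|\le\delta$ on $A$ for all $j$. Let $\P$ be given by Proposition \ref{prop:sup}. By Lebesgue's differentiation theorem along each path,
$$\E^\P\int_s^{s'-h}\1_A(t,X_t)\,\frac1h\int_t^{t+h}\1_{A^c}(r,X_r)\,dr\,dt\longrightarrow0\qquad(h\to0).$$
For every small $h$ we may therefore condition on $X_t=x_0$, for a suitable $(t,x_0)$, and obtain a flow $m'\pi$ on $[t,t+h]$ with initial law $\delta_{x_0}$ and $m'(A^c)\le\delta h$. In particular $\int|\pi(\gamma_j)-\gamma_j^0|dm'\le2\delta h$.

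Let $p$ be the density on $[t,t+h]\times\R^d$ of the L\'evy process with generator $\G:=\sum_j\gamma_j^0\G_j$ started at $(t,x_0)$. Apply items 1 and 3 of Lemma \ref{lem:est} to the flow $m'\pi$, with a single block and $F_n=\hat m_n$. Then let $\tau\to0$, using Lemma \ref{lem:chain} and $\|(P-e^{\tau\G})^*\rho\|_1=O(\tau^2)$. We obtain
$$\|\rho*m'-\rho*p\|_{1,\infty}\le Ch(\delta+\omega(h)).$$
We have $\|\rho*(\1_{A^c}m')\|_1\le\delta h$. As the variance of $\rho$ tends to $0$, $\rho*(\1_Am')\to0$ a.e., because almost every time section of $A$ is a null set. Therefore
$$\|p\|_{1,\infty}\le Ch(\delta+\omega(h))$$
for all small $h$, with $C$ independent of $\delta$ and $\gamma^0$. If $\delta$ was chosen small enough, this contradicts Lemma \ref{lem:entropy}.
\end{proof}

\subsection{Proof of the splitting property}

\begin{proof}[Proof of Proposition \ref{prop:split}]
We take $\kappa:=1/(4\ell C_0)$. It is enough to treat $h\le1$, since $k_h=0$ always satisfies item 2.

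By Lemma \ref{lem:chain} there are $(\rho_i,\tau_i)$ such that $\rho_i\to\delta_0$, $\tau_i\to0$ and $\|\hat m-\tilde m\|_1\to0$. Let $\varphi$ be bounded and Borel on $\Z$. The function $\tilde m\langle\varphi\rangle$ is obtained from $m\,\pi(\varphi)$ by convolution with $\rho_i$ and averaging over the $I_n$. By Lemma \ref{lem:ac}, $m\,\pi(\varphi)\in L^1$. Hence, as $i\to\infty$,
\begin{equation}\label{eq:strong}
\hat m\to m\quad\text{and}\quad\hat m\,(\langle\varphi\rangle-\pi(\varphi))\to0\quad\text{in }L^1.
\end{equation}

\textit{Step 1: splitting of the chain.} Let $\tau_i\le h$. Set $f_n:=0$ at the first index of each block, and define inside the block
$$w_n:=\frac{f_n}{\hat m_n},\qquad\tilde k_n:=w_n+(1-|w_n|)k(z),\qquad F_n:=\hat m_n\tilde k_n,\qquad f_{n+1}:=\mathsf K_nF_n,$$
with $0/0=0$. By positivity of $\mathsf K_n$ and induction, $|f_n|\le\hat m_n$ and $|\tilde k_n|\le1$. Since $\pi(k)=0$, we have $\langle k\rangle_n=0$ and $\langle F_n\rangle_n=f_n$. We claim that
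\begin{equation}\label{eq:claim}
\lim_{h\to0}\limsup_{i\to\infty}\|f\|_1=0.
\end{equation}
To prove it, we work in Steps 2 and 3 along an arbitrary sequence with $h\to0$ and $i\to\infty$.

\textit{Step 2: localization.} Fix $\gamma^0\in\Delta$ and let $B_j$ act separately on each block. Item 1 of Lemma \ref{lem:est} then holds on $[s,s']\times\R^d$. We show the following two facts.
\begin{enumerate}
\item[(a)] For fixed $e\in L^1$, $B_je\to0$ in measure.
\item[(b)] If $|A|<\infty$ and $e$ varies with $|e|\le2m$, then $\1_AB_je-B_j(\1_Ae)\to0$ in measure.
\end{enumerate}
For $e\in C_c^\infty$ we have $\|B_je\|_1\le M\|(P_j-P)^*e\|_1=O(h)$. Fact (a) follows by density and the weak type bound.

For (b), take $\chi\in C_c^\infty(\R^{1+d};[0,1])$ close to $\1_A$ in $L^1((1+m)dtdx)$. Let $\chi^h$ be $\chi$ with time frozen at the beginning of each block. For $N>0$, the expression in (b) equals
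$$(\1_A-\chi^h)B_je-B_j((\1_A-\chi^h)e)+[\chi^h,B_j](e\1_{\{m>N\}})+[\chi^h,B_j](e\1_{\{m\le N\}}).$$
The first term is small in measure, because $B_je$ is bounded in weak $L^1$ and $\1_A-\chi^h$ is small in $L^1$. The second and third terms are small in weak $L^1$ for suitable $\chi$ and $N$. Once these are fixed, the last term tends to $0$ in $L^2$ by item 2 of Lemma \ref{lem:est}.

\textit{Step 3: proof of \eqref{eq:claim}.} Up to a null set, $[s,s']\times\R^d$ is a countable union of Borel sets $A$ of finite measure on which $m$ is bounded and $\max_j|\pi(\gamma_j)-\gamma_j^0|\le\kappa$ for some $\gamma^0\in\Delta$. Fix such a pair $(A,\gamma^0)$.

Let $\bar f$ be the truncation of $f$ to $[-m,m]$, so that $\|f-\bar f\|_1\le\|\hat m-m\|_1\to0$. By \eqref{eq:strong},
$$\langle F(\gamma_j-\gamma_j^0)\rangle=f(\langle\gamma_j\rangle-\gamma_j^0)+(\hat m-|f|)\langle k\gamma_j\rangle=m\,\pi(k\gamma_j)+e_j+o(1)\quad\text{in }L^1,$$
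where $e_j:=\bar f(\pi(\gamma_j)-\gamma_j^0)-|\bar f|\pi(k\gamma_j)$. We have $|e_j|\le2m$ everywhere, and $|e_j|\le2\kappa|\bar f|$ on $A$.

Item 3 of Lemma \ref{lem:est}, summed over the blocks, and fact (a) show that $\bar f-\sum_jB_je_j\to0$ in measure. By fact (b),
$$\1_A\bar f-\sum_jB_j(\1_Ae_j)\longrightarrow0\quad\text{in measure}.$$
This sequence is bounded in $L^2$, so it tends to $0$ in $L^1(A)$. Integrating it against the uniformly bounded functions $\1_A\bar f$, we get
$$\|\1_A\bar f\|_2^2\le2\ell C_0\kappa\|\1_A\bar f\|_2^2+o(1)=\tfrac12\|\1_A\bar f\|_2^2+o(1).$$
So $\bar f\to0$ in $L^1(A)$ for each $A$. As $|\bar f|\le m\in L^1$, \eqref{eq:claim} follows.

\textit{Step 4: passage to the limit.} Fix $h$. For $z=(t,y,u)$ with $t\in I_n$, set $k^i(z):=\int\rho_i(x-y)\tilde k_n(x,z)dx$. Then $|k^i|\le1$ and
$$\|k^i-k\|_{L^1(\mu)}\le2\|\tilde m\,w\|_1\le2\|f\|_1+o(1).$$
Let $k_h$ be a weak-$*$ limit point of $(k^i)$ in $L^\infty(\mu)$. Item 1 follows from \eqref{eq:claim} and the weak lower semicontinuity of the norm.

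Let $\phi\in C_b^\infty$ vanish at the right end of a block $[r,r+h]$. The following sum over the block telescopes:
$$\sum_n\int\hat m_n\left\langle\tilde k_n\big(K_z\phi(t_{n+1},\cdot)-\phi(t_n,\cdot)\big)\right\rangle_ndx=0.$$
By \eqref{eq:consist}, the inner difference at $x$ equals $\tau\big(\A\phi(z)+O(\tau+1\wedge|x-y|)\big)$. Replacing $\hat m$ by $\tilde m$ changes the sum by $o(1)$. Letting $i\to\infty$, we find $\int\1_{[r,r+h]}k_h\A\phi\,d\mu=0$. Together with \eqref{eq:flow}, this is item 2.
\end{proof}

\section{Construction of strict controls}\label{sec:baire}

To a relaxed control $(\P,\Lambda)$ we associate the measure $\Gamma$ on $[0,T]\times\Omega\times\U$ defined by
$$\int F\,d\Gamma:=\E^\P\int_0^T\int_\U F(t,X^t,u)\Lambda_t(du)dt.$$
It determines $\P$. Fix a flow $\mu$ on $[0,T]$. Let $\mathcal R(\mu)$ be the set of measures $\Gamma$ of the relaxed controls with flow $\mu$, endowed with weak convergence. It is non-empty by Proposition \ref{prop:sup}.

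Fix a Borel injection $\iota:\U\to[0,1]$ and set
$$\mathcal I(\Gamma):=\E^\P\int_0^T\operatorname{Var}_{\Lambda_t}(\iota)\,dt=\inf_{F\in C_b([0,T]\times\Omega)}\int|\iota(u)-F(t,\omega)|^2d\Gamma.$$
Then $\mathcal I(\Gamma)=0$ if and only if $\Gamma$ comes from a strict control. All elements of $\mathcal R(\mu)$ have the same marginal on $\U$, so $\iota$ can be approximated by continuous functions uniformly over $\mathcal R(\mu)$. Each integral in the infimum is therefore continuous in $\Gamma$, and $\mathcal I$ is upper semicontinuous.

\begin{lemma}\label{lem:compact}
The set $\mathcal R(\mu)$ is compact, and $\Gamma\mapsto\P$ is continuous on it.
\end{lemma}
\begin{proof}
Let $\Gamma^n\in\mathcal R(\mu)$, with laws $\P^n$. The functions $\A\phi$ are bounded, and the cutoffs $\zeta_R$ give compact containment as in Proposition \ref{prop:sup}. Hence $(\P^n)$ is tight \cite[Theorems 3.9.1 and 3.9.4]{EK}. Let $\P$ be a limit point. The uniform bound $\E^{\P^n}[1\wedge|X_t-X_s|^2]\le C|t-s|$ shows that $\P$ has no fixed time of discontinuity.

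The map $(t,\omega)\mapsto(t,\omega_{\cdot\wedge t})$ is $dt\otimes\P$-a.e.\ continuous. Along a subsequence, $\Gamma^n$ therefore converges to a measure $\Gamma$ whose $(t,\omega)$-marginal is the image of $dt\otimes\P$ under this map. Disintegrating $\Gamma$ defines $\Lambda$. The image of $\Gamma$ under the continuous map $(t,\omega,u)\mapsto(t,\omega_T,u)$ is $\mu$.

Let $s<s'$, and let $F$ be a bounded continuous function of finitely many coordinates up to time $s$. Then
$$\E^{\P^n}\big[F\,(\phi(s',X_{s'})-\phi(s,X_s))\big]=\int F(\omega)\1_{(s,s']}(t)\A\phi(t,\omega_T,u)\,d\Gamma^n.$$
Approximate $\1_{(s,s']}\A\phi$ in $L^1(\mu)$ by bounded continuous functions. The error is uniform in $n$, so the identity passes to the limit. Thus $(\P,\Lambda)$ is a relaxed control and $\Gamma\in\mathcal R(\mu)$. Continuity follows because $\Gamma$ determines $\P$.
\end{proof}

\begin{lemma}\label{lem:coins}(Coins from the past).
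Let $(\P,\Lambda)$ be a relaxed control. There are arbitrarily small $\theta>0$ and Borel functions $\varepsilon_0,\varepsilon_1,\dots$ of $X^\theta$ which, under $\P$, are independent uniform signs, independent of $X_\theta$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:ac}, $\P_s$ has a density for a.e.\ $s$. Fix a small such $s$. Apply the lemma to the flows on $[s,T]$ obtained by conditioning on $X_s$. By Fubini's theorem, $(X_s,X_\theta)$ has a density on $\R^{2d}$ for a.e.\ $\theta>s$.

For such $\theta$, the conditional distribution function $\Phi(\cdot\,|X_\theta)$ of the first coordinate $X_s^{(1)}$ is continuous. So $\Phi(X_s^{(1)}|X_\theta)$ is uniform on $[0,1]$ and independent of $X_\theta$. Its binary digits give the signs.
\end{proof}

\begin{lemma}\label{lem:decrease}(Variance reduction).
For every $\Gamma\in\mathcal R(\mu)$ there are $\Gamma^n\to\Gamma$ in $\mathcal R(\mu)$ such that
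$$\limsup_n\mathcal I(\Gamma^n)\le\mathcal I(\Gamma)-\frac{\kappa^2}T\mathcal I(\Gamma)^2.$$
\end{lemma}
\begin{proof}
\textit{Step 1: finite memory.} Let $(\P,\Lambda)$ correspond to $\Gamma$, and let $(s_l)_{l\ge1}$ be dense in $(0,T)$. Fix $n$. Partition $\R^d$ into the dyadic cubes of side $2^{-n}$ in $[-n,n)^d$ and the complement of their union. Let $Y_t$ be the list of the cells containing $X_{s_l}$, for those $l\le n$ with $s_l\le t$. It takes finitely many values.

Let $\bar\iota$ and $v_n$ be the conditional mean and variance of $\iota(u)$ given $(t,Y_t,X_t)$, under $\Gamma/T$. The conditioning $\sigma$-fields increase with $n$ to the one generated by $(t,X^t)$. By martingale convergence,
\begin{equation}\label{eq:mart}
\int v_n\,d\Gamma\longrightarrow\mathcal I(\Gamma).
\end{equation}

\textit{Step 2: splitting.} Choose $\theta<\min(1/n,s_1,\dots,s_n)$ as in Lemma \ref{lem:coins}. The points $s_1,\dots,s_n$ cut $[\theta,T]$ into intervals on which $Y$ is constant. On each interval, conditioning on a value $\mathsf y$ of positive probability gives a flow $\mu^{\mathsf y}$. Apply Proposition \ref{prop:split} to these finitely many flows, with $k=\kappa(\iota-\bar\iota)$ and with $2^a$ blocks in each interval.

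We obtain a grid $\theta=r_0<\dots<r_N=T$ and functions $k^{(a)}(t,Y_t,X_t,u)$ which converge to $k$ in $L^1(\1_{\{t>\theta\}}\Gamma)$ as $a\to\infty$. For each $i$, $\mathsf y$ and $\varepsilon=\pm1$, Proposition \ref{prop:sup} realizes the flow $(1+\varepsilon k^{(a)})\mu^{\mathsf y}$ on $[r_i,r_{i+1}]$. Denote its kernel by $\pi^{i,\mathsf y,\varepsilon}$, and its law conditioned on the starting point $x$ by $\Q_x^{i,\mathsf y,\varepsilon}$.

\textit{Step 3: concatenation.} Let $(\P^n,\Lambda^n)$ agree with $(\P,\Lambda)$ up to time $\theta$. Given the path up to $r_i$, continue it on $[r_i,r_{i+1}]$ with the law $\Q^{i,Y_{r_i},\varepsilon_i}_{X_{r_i}}$, and set $\Lambda^n_t:=\pi^{i,Y_{r_i},\varepsilon_i}(t,X_t,\cdot)$ there.

We claim that, under $\P^n$, the pair $(Y_{r_i},X_{r_i})$ has the same law as under $\P$ and is independent of $(\varepsilon_l)_{l\ge i}$. For $i=0$ this is Lemma \ref{lem:coins}. Suppose that it holds for $i$. Given $Y_{r_i}=\mathsf y$ and $\varepsilon_i=\varepsilon$, the next block starts from the correct law, so its flow is $(1+\varepsilon k^{(a)})\mu^{\mathsf y}$. Averaging over $\varepsilon$ gives $\mu^{\mathsf y}$. By \eqref{eq:marg}, $(Y_{r_i},X_{r_{i+1}})$ then has the same law as under $\P$. This pair determines $Y_{r_{i+1}}$, and its construction does not involve the later signs. The claim follows.

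Consequently $(\P^n,\Lambda^n)$ is a relaxed control. The law of $(t,Y_t,X_t,u)$ is the same under its measure $\Gamma^n$ as under $\Gamma$. In particular $\Gamma^n\in\mathcal R(\mu)$.

\textit{Step 4: the variance.} Write $\varepsilon(t):=\varepsilon_i$ on $[r_i,r_{i+1})$. For $t>\theta$, $\bar\iota+\kappa\varepsilon(t)v_n$ is a Borel function of $(t,X^t)$, and
$$\int_{\{t>\theta\}}(\iota-\bar\iota-\kappa\varepsilon v_n)^2d\Gamma^n=\int_{\{t>\theta\}}\left(v_n+\kappa^2v_n^2-2\kappa v_n(\iota-\bar\iota)k^{(a)}\right)d\Gamma.$$
As $a\to\infty$ this tends to $\int_{\{t>\theta\}}(v_n-\kappa^2v_n^2)d\Gamma$. Choosing $a$ large, we get
$$\mathcal I(\Gamma^n)\le\frac2n+\int(v_n-\kappa^2v_n^2)\,d\Gamma.$$
The stated bound follows from the Cauchy--Schwarz inequality and \eqref{eq:mart}.

\textit{Step 5: convergence.} Let $F=\varphi(t,u)\prod_{l\le l_0}\varphi_l(\omega_{s_l})$, with $\varphi$ bounded and continuous and the $\varphi_l$ bounded and Lipschitz. Let $n\ge l_0$. If $s_l>t$, then $X_{s_l\wedge t}=X_t$. If $s_l\le t$, then $Y_t$ determines $X_{s_l}$ up to $\sqrt d\,2^{-n}$, unless $X_{s_l}\notin[-n,n)^d$. Since $X_{s_l}$ has law $m_{s_l}$ under $\P$ and $\P^n$, Step 3 gives $\int Fd\Gamma^n\to\int Fd\Gamma$.

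These functions separate the elements of $\mathcal R(\mu)$ and are a.e.\ continuous for each of them. By Lemma \ref{lem:compact}, $\Gamma^n\to\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Item 2 implies item 1 by Proposition \ref{prop:nec}. Conversely, assume item 1 and let $\mu$ be a flow. The function $\mathcal I$ is bounded and upper semicontinuous on the non-empty compact metrizable space $\mathcal R(\mu)$. By Baire's theorem its points of continuity are dense. At such a point Lemma \ref{lem:decrease} forces $\mathcal I=0$. Hence strict controls are dense in $\mathcal R(\mu)$. The last assertion follows from Lemma \ref{lem:compact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:control}]
The cost and the constraint depend on a control only through its flow, so item 1 follows from Theorem \ref{th:main}.

Under the assumptions of item 2, the flows with initial law $\eta_0$ form a compact set. Indeed, they are tight by \eqref{eq:marg} applied to $\zeta_R$, and \eqref{eq:flow} is a closed condition. By \eqref{eq:marg}, convergence of flows implies convergence of $m_t$ for every $t$. So the relaxed problem has a minimizer when it is feasible, and by item 1 so does \eqref{eq:pb}.

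Taking $\Q=\P$ shows that $\J^*_\epsilon\le J^*$, and $\J^*_\epsilon$ increases as $\epsilon$ decreases. Suppose that its limit $\J^*_0$ is finite, and choose $\epsilon$-optimal triples $(\P^\epsilon,\nu^\epsilon,\Q^\epsilon)$. Then $H(\Q^\epsilon|\P^\epsilon)\le\epsilon(\J^*_0+\epsilon)$. By Pinsker's inequality, $\Q^\epsilon-\P^\epsilon\to0$ in total variation. Along a subsequence, the flows of $(\P^\epsilon,\nu^\epsilon)$ converge to a flow $\mu$. Then $\Q^\epsilon_t\to m_t$ for every $t$, so $(m_t)\in\mathcal C$. Since $f$ and $g$ are bounded and continuous, the cost of $\mu$ is at most $\J^*_0$. By item 1, $J^*\le\J^*_0$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Verification of the Sector Condition \ref{cond}}

We use the following elementary fact. Let $K$ be a compact subset of an open convex set $O$ in a finite dimensional space. Then $K$ lies in the interior of a polytope with vertices in $O$. The points of $K$ are therefore convex combinations of these vertices, with Borel weights bounded below by some $c_0>0$.

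\begin{proof}[Proof of Corollary \ref{cor:levy}]
Let $\G$ be the generator of $Z$. By the above fact, \eqref{eq:sde} has the form \eqref{eq:gen} with $L=0$ and $\G_j=\G+b_j\cdot\nabla$ for some vectors $b_j$. Then $\Psi=\ell\Re\psi$ and $|\psi_i-\psi_j|\le C|\xi|$. So \eqref{eq:threshold} implies Hypothesis \ref{hyp:act} and the Sector Condition, and Theorem \ref{th:main} applies.

If \eqref{eq:threshold} fails, then $|\xi_l|/(1+\Re\psi(\xi))$ is unbounded for some coordinate $l$. Apply Proposition \ref{prop:nec} to $\G_{1,2}=\G\pm2\partial_l$. Relaxation is then not exact for $b(t,x,u)=ue_l$ with $u\in\{-1,0,1\}$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item (Unbounded variation is not enough). On $\R$, the L\'evy measure $\1_{\{|q|<1/2\}}\,dq/(q^2\log(1/|q|))$ gives paths of unbounded variation. Yet $\Re\psi(\xi)=o(|\xi|)$, so relaxation is not exact.
\item (Jump diffusions). Let $b(z)$ and $\Sigma(z)$ be bounded and Borel, with $\Sigma\ge cI$, and let $L(z,\cdot)\le L_*$. Apply the above fact to the range of $(b,\Sigma)$. The $\G_j$ are then nondegenerate Brownian motions with drift, and all our assumptions hold. This contains the dynamics of \cite[Section 5]{BOR}, and it allows $\Sigma$ and $L$ to be controlled.
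\item (Controlled intensity). Let $\L_z=c(z)\G$, where $c$ is bounded away from $0$ and $\infty$. Taking two multiples of $\G$ as $\G_1,\G_2$, the Sector Condition becomes the classical one, $|\psi|\le C(1+\Re\psi)$. Relaxation is thus exact for isotropic stable processes of every index. For an asymmetric Cauchy process on $\R$, it is exact when the drift is controlled, but not in general when the intensity is.
\end{enumerate}
\end{remark}

\subsection{Markovian controls are not sufficient}

Memory cannot be removed from Theorem \ref{th:control}, even for Brownian noise and a single terminal constraint.

\begin{prop}
Let $d=T=1$, $\U=\{0,1\}$, $\eta_0=\delta_0$ and $dX_t=\nu_tdt+dW_t$. There are a bounded smooth $f\ge0$ and a law $\eta_1$ such that Problem \eqref{eq:pb}, with $g=0$ and $\K=\{\P:\P_1=\eta_1\}$, has optimal controls, none of which is Markovian.
\end{prop}
\begin{proof}
Let $C\subset(0,1)$ be compact and nowhere dense, with positive measure, and set $E:=C\times[-1,1]$. Let $f(t,x,u):=u\,\varrho(t,x)$, where $\varrho\ge0$ is smooth and bounded with zero set $E$. Let $(m_t)$ be the marginals of the solution of $dX_t=\frac12\1_E(t,X_t)dt+dW_t$, and set $\eta_1:=m_1$. By Girsanov's theorem, $m(E)>0$. This is a relaxed control of zero cost, so $J^*=0$ is attained by Theorem \ref{th:control}.

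Let $m'\pi'$ be the flow of an optimal control. The finite signed measure $j:=\pi'(u)m'-\frac12\1_Em$ is carried by $E$. Let $p_t$ be the heat kernel and set $v_t:=\int_0^{t\wedge1}p_{t-s}*j_s\,ds$ for $t\ge0$. The function $v$ is bounded and continuous. By Duhamel's formula, $m'_t-m_t=-\partial_xv_t$ for $t\le1$. As $m_1'=m_1$ and $v_1$ is integrable, $v_1=0$.

Taking Fourier transforms gives $\int e^{i\xi y+s\xi^2/2}j(ds,dy)=0$ for real $\xi$, and hence for complex $\xi$. For $x>1$ and $\lambda>0$ it follows that
$$\int_0^\infty e^{-\lambda^2t/2}v_t(x)dt=\frac{e^{-\lambda x}}\lambda\int e^{\lambda y-\lambda^2s/2}j(ds,dy)=0.$$
So $v_t(x)=0$ for $x>1$. If $t\notin C$, then $v_t$ is real analytic, and hence zero. Such times are dense, so $v=0$.

Therefore $m'=m$ and $j=(\partial_t-\frac12\partial_x^2)v=0$. This means that $\pi'(u)=\frac12$ $m$-a.e.\ on $E$, which is impossible for a Markovian control with values in $\{0,1\}$.
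\end{proof}

\appendix
\section*{Appendices}

\section{A weak type estimate for random walks}

\begin{lemma}\label{lem:weak}
Let $P$ be a probability measure on $\R^d$, and let $R$ be defined by \eqref{eq:R} on $[0,M\tau)\times\R^d$. Let $D$ be a finite complex measure such that $|\widehat D|\le C_1(1/M+1-|\widehat P|)$. Then
$$\|D^*Re\|_2\le2C_1\|e\|_2.$$
If moreover $|D|\le C_1P$, then $\|D^*Re\|_{1,\infty}\le20C_1\|e\|_1$ for all real $e\in L^1$.
\end{lemma}
\begin{proof}
We may take $C_1=1$. It is enough to treat sequences $(e_n)_{0\le n<M}$: apply the result to $(e(t+n\tau))_n$ and integrate over $t\in[0,\tau)$. We have $\sum_{n<M}|\widehat D||\widehat P|^n\le2$. The first bound thus follows from Plancherel's theorem in $x$ and Young's inequality in $n$.

Let $e\ge0$ and $\lambda>0$. Define the filling scheme
$$v_0:=0,\qquad g_n:=(P^*v_n+e_n)\wedge\lambda,\qquad v_{n+1}:=P^*v_n+e_n-g_n.$$
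Then $v=R(e-g)\ge0$ and $0\le g\le\lambda$. Since $\int v_M\,dx\ge0$, we also have $\|g\|_1\le\|e\|_1$. Wherever $g_n<\lambda$,
$$|D^*v_n|\le P^*v_n\le g_n<\lambda.$$
As $D^*Re=D^*v+D^*Rg$, we obtain
$$|\{|D^*Re|>2\lambda\}|\le|\{g=\lambda\}|+\lambda^{-2}\|D^*Rg\|_2^2\le5\|e\|_1/\lambda.$$
For real $e$, apply this to its positive and negative parts.
\end{proof}

\section{Miscellaneous}

\begin{lemma}\label{lem:entropy}
Let $Z$ be a L\'evy process such that $\Re\psi(\xi)\ge c|\xi|^\alpha$ for large $|\xi|$, and let $p_t$ be the density of $Z_t$. Then
$$\limsup_{h\to0}h^{-1}\|p\,\1_{\{t<h\}}\|_{1,\infty}\ge c(d,\alpha)>0.$$
\end{lemma}
\begin{proof}
Removing the jumps larger than $1$ changes $\psi$ by a bounded function. It produces densities which are at most $2p_t$ for small $t$. We may therefore assume that $Z$ has bounded jumps.

By Fourier inversion, $\|p_t\|_\infty\le Ct^{-d/\alpha}$ for $t\le1$. As $Z_t$ has a second moment, $V_t:=\log p_t(Z_t)$ is integrable, and $\E V_t\le\frac d\alpha\log\frac1t+C$. Since $\log2<1$, there are arbitrarily small dyadic $h$ such that $\E V_{h/2}-\E V_h\le d/\alpha$. Fix one.

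For $t<t'$,
$$\E\,e^{V_{t'}-V_t}\le\iint p_{t'}(x+y)p_{t'-t}(y)\,dx\,dy=1.$$
Hence $\E V_t$ is non-increasing and $\E(V_{t'}-V_t)^+\le1$. It follows that
$$\E|V_t-V_h|\le B:=2+d/\alpha,\qquad h/2\le t\le h.$$
By symmetry, the same bound holds with $V_t$ replaced by $V':=\log p_{h/2}(Z_h-Z_{h/2})$. Thus $\E|V_{h/2}-V'|\le2B$. These two variables are independent, so there is a constant $\lambda$ with $\E|V_{h/2}-\lambda|\le2B$.

For $h/2\le t\le h$ we get $\E|V_t-\lambda|\le4B$, so $|V_t-\lambda|<8B$ with probability at least $1/2$. This gives $|\{x:p_t(x)>e^{\lambda-8B}\}|\ge\frac12e^{-\lambda-8B}$. Integrating in $t$, we find $\|p\,\1_{\{t<h\}}\|_{1,\infty}\ge\frac h4e^{-16B}$.
\end{proof}

\begin{remark}\label{rmk:MVI}(Mixed variational inequalities).
Fix $(t,x)$, let $\U$ be compact, and let $b$ and $f$ be continuous in $u$. Hypothesis 4.2 of \cite{BOR} requires, for every $\delta\in\R^d$, some $\bar u$ such that
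$$f(u)-f(\bar u)+\epsilon^{-1}\langle\Sigma^{-1}(b(\bar u)-\delta),b(u)-b(\bar u)\rangle\ge0,\qquad u\in\U.$$
This forces $c(y):=\inf\{f(u):b(u)=y\}$ to be convex.

Indeed, with $\bar y=b(\bar u)$, the inequality gives $c(\bar y)=c^{**}(\bar y)$ and $\epsilon^{-1}\Sigma^{-1}(\delta-\bar y)\in\partial c^{**}(\bar y)$. Take $y$ in the relative interior of the domain of $c^{**}$, take $p\in\partial c^{**}(y)$, and set $\delta=y+\epsilon\Sigma p$. Monotonicity of $\partial c^{**}$ yields $\bar y=y$. So $c=c^{**}$ on that relative interior, and then everywhere by lower semicontinuity.

In particular, Lemma 5.6 of \cite{BOR} needs a convexity assumption on $f$. That lemma is not used in the present paper.
\end{remark}

\begin{thebibliography}{99}\small
\bibitem{BOR} T. Bourdais, N. Oudjane and F. Russo. An entropy penalized approach for stochastic optimization with marginal law constraints. Complete version. arXiv:2503.12998, March 2025.
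\bibitem{BS} G. Brunick and S. Shreve. Mimicking an It\^o process by a solution of a stochastic differential equation. \textit{Ann. Appl. Probab.} 23, 2013.
\bibitem{Cellina} A. Cellina. On the differential inclusion $x'\in[-1,+1]$. \textit{Atti Accad. Naz. Lincei Rend.} 69, 1980.
\bibitem{CO} R. V. Chacon and D. S. Ornstein. A general ergodic theorem. \textit{Illinois J. Math.} 4, 1960.
\bibitem{Davis} M. H. A. Davis. On the existence of optimal policies in stochastic control. \textit{SIAM J. Control} 11, 1973.
\bibitem{DP} F. S. De Blasi and G. Pianigiani. A Baire category approach to the existence of solutions of multivalued differential equations in Banach spaces. \textit{Funkcial. Ekvac.} 25, 1982.
\bibitem{DPR} G. De Philippis and F. Rindler. On the structure of $\mathcal A$-free measures and applications. \textit{Ann. of Math.} 184, 2016.
\bibitem{DWW} A. Dvoretzky, A. Wald and J. Wolfowitz. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. \textit{Ann. Math. Statist.} 22, 1951.
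\bibitem{EKNJ} N. El Karoui, D. H. Nguyen and M. Jeanblanc-Picqu\'e. Compactification methods in the control of degenerate diffusions: existence of an optimal control. \textit{Stochastics} 20, 1987.
\bibitem{EK} S. N. Ethier and T. G. Kurtz. \textit{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{FP} E. A. Feinberg and A. B. Piunovskiy. Nonatomic total rewards Markov decision processes with multiple criteria. \textit{J. Math. Anal. Appl.} 273, 2002.
\bibitem{Gyongy} I. Gy\"ongy. Mimicking the one-dimensional marginal distributions of processes having an It\^o differential. \textit{Probab. Theory Related Fields} 71, 1986.
\bibitem{HL} U. G. Haussmann and J.-P. Lepeltier. On the existence of optimal controls. \textit{SIAM J. Control Optim.} 28, 1990.
\bibitem{JZ} B. Jourdain and A. Zhou. Existence of a calibrated regime switching local volatility model. \textit{Math. Finance} 30, 2020.
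\bibitem{Lacker} D. Lacker. Limit theory for controlled McKean--Vlasov dynamics. \textit{SIAM J. Control Optim.} 55, 2017.
\bibitem{LSZ} D. Lacker, M. Shkolnikov and J. Zhang. Inverting the Markovian projection, with an application to local stochastic volatility models. \textit{Ann. Probab.} 48, 2020.
\bibitem{LW} W. Lu and K. Wang. Optimal control problem for reflected McKean--Vlasov stochastic differential equations with Poisson jumps. arXiv:2607.00799, 2026.
\bibitem{Mikami} T. Mikami. Stochastic optimal transport revisited. \textit{SN Partial Differ. Equ. Appl.} 2, 2021.
\bibitem{MT} T. Mikami and M. Thieullen. Duality theorem for the stochastic optimal control problem. \textit{Stochastic Process. Appl.} 116, 2006.
\bibitem{OSS} Y. Ouyang, D. Spector and C. B. Stockdale. A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform. Preprint, 2026.
\bibitem{RXZ} M. R\"ockner, L. Xie and X. Zhang. Superposition principle for non-local Fokker--Planck--Kolmogorov operators. \textit{Probab. Theory Related Fields} 178, 2020.
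\bibitem{TT} X. Tan and N. Touzi. Optimal transportation under controlled stochastic dynamics. \textit{Ann. Probab.} 41, 2013.
\bibitem{Tao} T. Tao. Sumset and inverse sumset theory for Shannon entropy. \textit{Combin. Probab. Comput.} 19, 2010.
\end{thebibliography}
\end{document}
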